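# Noisy Hyperplane Learning with Quadratically Many Uniform Outliers: The Optimal Angle and a Critical Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Principal Component Pursuit (DPCP) estimates a normal vector from $N$ inliers with noise level $\sigma$ and $M=O(N^2)$ uniform outliers, with a proven angle of order $\sqrt\sigma$. We ask what the best possible angle is, and whether an efficient method can reach it. We treat a hyperplane in the random spherical model, with $\sigma>0$ fixed, dimension $D\to\infty$, $M/D\to\infty$ and $N^2/(MD)\to\kappa$. For all but at most one $\kappa$, the optimal angle is given by an explicit scalar maximization.

The second question leads to a critical noise level $\sigma_c=(3/\sqrt8-1)^{1/2}\approx0.246$. For $\sigma\ge\sigma_c$, a spectral initialization followed by a bounded number of projected gradient steps reaches the optimal angle, to any fixed accuracy, at every $\kappa$. For $\sigma<\sigma_c$, the optimal angle is discontinuous in $\kappa$, and the same method is optimal outside one interval of $\kappa$. We do not prove that this interval is hard for other methods. For fixed $\kappa>3\sqrt3/4$ and small $\sigma$, the optimal angle has order $\sigma^{3/2}$ and is reached efficiently.

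## 1. Introduction

Let the unit-norm columns of $\widetilde{\mathcal X}\in\mathbb R^{D\times L}$ consist of $N$ inliers near a subspace $\mathcal S$ and $M=L-N$ outliers. DPCP (Tsakiris & Vidal, 2018) looks for a normal to $\mathcal S$ by solving
$$\min_b\ \|\widetilde{\mathcal X}^\top b\|_1\quad\text{s.t.}\quad\|b\|_2=1.\tag{1}$$
The guarantees for most robust subspace methods allow $M=O(N)$ outliers (Lerman & Maunu, 2018). Zhu et al. (2018) proved that (1) tolerates order $N^2/(dD\log^2D)$ uniform outliers when the inliers are noiseless and $d=\dim\mathcal S$.

Ding et al. (2019) added noise of level $\sigma$. They showed that for $M\le CN^2$ the solution of (1) has angle $\theta$ from the normal space with $\sin\theta\lesssim\sqrt\sigma/(1-\sqrt\sigma)$. For $\sigma<1/4$, they also showed that a spectrally initialized Projected SubGradient Method (PSGM) converges to a neighborhood of size $\sqrt\sigma/\sqrt{1-2\sqrt\sigma}$. Ding et al. (2021) extended the quadratic tolerance to several normals at once.

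These are upper bounds for one objective, and they do not say what the data allow. Without noise, exhaustive search finds a hyperplane from $D$ inliers among any number of random outliers, far beyond the reach of known efficient methods. Noise weakens exhaustive search as well. This suggests a question: *is there a noise level beyond which a method as simple as PSGM is as accurate as every other method?*

**Contributions.** We answer this for a hyperplane, in the limit stated in the abstract.

- We determine the optimal limiting angle over all estimators (Theorem 1). In particular, the quadratic outlier tolerance cannot be improved at any fixed noise level.
- We determine the limiting angle of a variant of PSGM in which the $\ell_1$ loss is replaced by a narrowing Gaussian kernel (Theorem 2).
- The two angles agree at every outlier level if and only if $\sigma\ge\sigma_c$ (Corollary 2).
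- For $\kappa>3\sqrt3/4$ and small $\sigma$, they agree and have order $\sigma^{3/2}$. The published guarantee for (1) has order $\sqrt\sigma$.

**Related work.** Lerman & Zhang (2026) found the exact threshold of Tyler's estimator on noiseless data. For a hyperplane it requires about $D$ inliers per outlier. Compton & Schramm (2026) give algorithms and statistical query lower bounds for the related problem of planted linear regression. We know of no earlier exact statistical limit, or efficient method attaining one, for the model of Ding et al. (2019).

Formulas of the type in Theorem 1 were predicted for unsupervised learning of one direction by Reimann & Van den Broeck (1996). They are proved for generalized linear models with $L\asymp D$ (Barbier et al., 2019) and for Gaussian spiked tensors (Lesieur et al., 2017). Sarao Mannelli et al. (2020) study a spiked matrix–tensor model in which a first-order transition ends at a critical point, as it does here.

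Our proof of Theorem 1 adapts the interpolation of Guerra (2003), in the forms given by Krzakala et al. (2016) and El Alaoui & Krzakala (2018). The algorithm is a form of graduated non-convexity (Blake & Zisserman, 1987), which Anandkumar et al. (2017) analyzed for tensor PCA. Our analysis of it uses Lindeberg's replacement method, the idea of bounding two coupled replicas (Talagrand, 2006), and a theorem of Belius et al. (2022).

## 2. Optimal Accuracy for Noisy Hyperplane Learning

### 2.1. The Random Spherical Model

Let $\mathcal S=n^\perp$, where $\|n\|=1$. Following Ding et al. (2019), the outliers are uniform on $\mathbb S^{D-1}$. Each inlier is $(x+e)/\|x+e\|$, where
$$x\sim\mathcal N\big(0,\tfrac1{D-1}\mathcal P_{\mathcal S}\big),\qquad e\sim\mathcal N\big(0,\tfrac{\sigma^2}DI\big).$$
All draws are independent, and the columns $\tilde x_1,\dots,\tilde x_L$ are in random order. Throughout, $\sigma>0$ is fixed and
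$$D\to\infty,\qquad M/D\to\infty,\qquad N^2/(MD)\to\kappa\in(0,\infty).\tag{2}$$
The inlier fraction $\varepsilon=N/L$ therefore tends to zero.

An *estimator* is a unit vector $b$ computed from the data, possibly using randomness and the values of $N,M,\sigma$. Its angle is defined by $\cos\theta=|b^\top n|$. "With high probability" (w.h.p.) means with probability tending to one. For a random quantity, $o(1)$ means convergence to zero in probability.

### 2.2. Geometry of a Scalar Potential

Put $a=1/(1+\sigma^2)$ and $\lambda=\kappa a^2$. Define
$$\xi(q)=\frac1{\sqrt{1-a^2q^2}}-1,\qquad\Phi(q)=\kappa\xi(q)+q+\log(1-q),\qquad K(q)=\frac{(1-a^2q^2)^{3/2}}{1-q}.$$
Two numbers govern the results:
$$q_\star=\arg\max_{q\in[0,1)}\Phi(q),\qquad q_{\rm alg}=\min\{q\in[0,1):K(q)\ge\lambda\}.$$
The condition $\sigma\ge\sigma_c$ is equivalent to $a^2\le8/9$.

**Lemma 1.**

(i) *If $\sigma\ge\sigma_c$, then for every $\kappa$ the maximizer $q_\star$ is unique and equals $q_{\rm alg}$. It is continuous in $\kappa$.*

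(ii) *If $\sigma<\sigma_c$, put $q_\pm=\frac14\big(3\pm\sqrt{9-8/a^2}\big)$ and $\kappa_{\rm alg}=K(q_-)/a^2$. There is $\kappa_s\in(0,\kappa_{\rm alg})$ such that $q_\star$ is unique for $\kappa\ne\kappa_s$, and*

- *$q_\star=q_{\rm alg}\le q_-$ for $\kappa<\kappa_s$;*
- *$q_{\rm alg}\le q_-<q_+\le q_\star$ for $\kappa_s<\kappa\le\kappa_{\rm alg}$;*
- *$q_\star=q_{\rm alg}>q_+$ for $\kappa>\kappa_{\rm alg}$.*

*Proof.* We have $K(0)=1$, $K(1^-)=\infty$, and
$$\Phi'(q)=q(1-a^2q^2)^{-3/2}\big(\lambda-K(q)\big).$$
The sign of $K'$ is that of $1-3a^2q+2a^2q^2$. If $a^2\le8/9$, then $K$ is strictly increasing, which gives (i).

Otherwise $K$ decreases on $[q_-,q_+]\subset(0,1)$ and increases elsewhere. So $\Phi$ has no local maximum in $(q_-,q_+)$, and it has one maximizer on each of $[0,q_-]$ and $[q_+,1)$. The second maximum minus the first is continuous and strictly increasing in $\kappa$, because $\xi(q_+)>\xi(q_-)$. This difference is negative for small $\kappa$, when $\Phi$ is decreasing. It is positive at $\kappa_{\rm alg}$, when $\Phi$ increases on $[0,q_+]$. Let $\kappa_s$ be its zero. The three cases now follow from the sign of $\Phi'$. ∎

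### 2.3. Probabilistic Analysis

**Theorem 1.** *Assume (2), and suppose that $\Phi$ has a unique maximizer $q_\star$. Let $n$ be uniform on the sphere.*

(i) *For every estimator and every $\eta>0$, $\cos^2\theta\le q_\star+\eta$ w.h.p.*

(ii) *Some estimator satisfies $\cos^2\theta\to q_\star$ in probability.*

The estimator in (ii) integrates over the sphere, and we do not claim that it is efficient. Since $q_\star=0$ for small $\kappa$, order $N^2/D$ outliers are enough to make every estimator asymptotically orthogonal to $n$. The next result gives the constant when the noise is small.

**Corollary 1.** *Let $\kappa=C\sigma\log(1/\sigma)$ and let $\sigma\to0$ after the limit (2). If $C<2\sqrt2$, then $q_\star=0$ for all small $\sigma$. If $C>2\sqrt2$, then $q_\star\to1$.*

*Proof.* For $q>0$ let $\varrho(q)=(-q-\log(1-q))/\xi(q)$. Then $\Phi(q)$ has the sign of $\kappa-\varrho(q)$. Fix $\eta\in(0,1)$.

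Suppose $1-q\ge\sigma^{2-\eta}$. The bounds $-q-\log(1-q)\ge q^2/2$ and $\xi(q)\le q^2/\sqrt{1-q}$ give $\varrho(q)\ge\sigma^{1-\eta/2}/2$, which exceeds $\kappa$ for small $\sigma$.

Suppose $1-q<\sigma^{2-\eta}$. The bound $\xi(q)\le(1-a^2)^{-1/2}$ gives $\varrho(q)\ge(2-\eta-o(1))\sqrt2\,\sigma\log(1/\sigma)$.

Finally, at $1-q=\sigma^{2+\eta}$ we have $\varrho(q)\sim(2+\eta)\sqrt2\,\sigma\log(1/\sigma)$. Taking $\eta$ small proves both claims. ∎

At small noise, the statistical outlier tolerance is thus $M\sim N^2/\big(2\sqrt2\,D\,\sigma\log(1/\sigma)\big)$.

## 3. Convergence Analysis of a Projected Gradient Method

### 3.1. The Algorithm

For $w\in[0,1)$ let
$$\ell_w(t)=\frac1{\sqrt{1-w}}\exp\Big(-\frac{wt^2}{2(1-w)}\Big),\qquad k_w(t)=\frac{\ell_w(t)-1}w,\qquad k_0(t)=\frac{1-t^2}2.$$
Write $g_i=\sqrt D\,\tilde x_i$. Let $\mathbb E_0$ denote expectation for $g=\sqrt D\,x$ with $x$ uniform on the sphere. Our objectives are
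$$F_w(b)=\frac1{\sqrt{LD}}\sum_{i=1}^L\big(k_w(g_i^\top b)-\mathbb E_0k_w(g^\top b)\big).$$
The centering is constant on the sphere and does not affect the algorithm. Maximizing $F_0$ is exactly the spectral initialization of PSGM.

**Algorithm 1.** *Parameters:* $0=w_0<\dots<w_J<1$, a step size $\mu$, and an integer $T$.

1. Set $b\leftarrow\arg\min_{\|b\|=1}\|\widetilde{\mathcal X}^\top b\|_2$.
2. For $j=1,\dots,J$, repeat the following $T$ times:
$$b\leftarrow b+\frac\mu{\sqrt{LD}}(I-bb^\top)\sum_ik_{w_j}'(g_i^\top b)\,g_i,\qquad b\leftarrow b/\|b\|.$$
3. Return $b$.

### 3.2. Geometry Along the Path

The analysis follows a curve of local maximizers of $F_w$. Define
$$A_w=(1-w^2)^{-3/2},\qquad B_w=(1+2w^2)(1-w^2)^{-5/2},$$
$$S_w(m)=\sqrt\kappa\,\frac{(1-awm^2)^{-1/2}-1}w,\qquad\mathcal E_w(m)=\sqrt{A_w(1-m^2)}+S_w(m),$$
with $S_0(m)=\sqrt\lambda\,m^2/2$. We will see that $\mathcal E_w(m)$ bounds $F_w$ on the latitude $b^\top n=m$.

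Assume $\lambda>1$, so that $q_{\rm alg}>0$.

**Lemma 2.** *There is a continuous function $w\mapsto m_w\in(0,1)$ on $[0,aq_{\rm alg})$ such that*
$$\mathcal E_w'(m_w)=0,\qquad\mathcal E_w''(m_w)<0,\qquad(1-m_w^2)B_w<A_w.$$
*Moreover, $m_0^2=1-1/\lambda$, and $m_w^2\to q_{\rm alg}$ as $w\uparrow aq_{\rm alg}$.*

The last inequality in the display is a stability condition. It forces all near-maximizers at that latitude to lie close to one point.

**Lemma 3.** *Assume (2) and fix $\bar w<aq_{\rm alg}$. There are $h,c>0$ with the following property for each fixed $w\in[0,\bar w]$. Let $\hat b_w$ maximize $F_w$ on $\Omega_w=\{b\in\mathbb S^{D-1}:|b^\top n-m_w|\le h\}$. Then*
$$F_w(\hat b_w)=\mathcal E_w(m_w)+o(1),\qquad\hat b_w^\top n=m_w+o(1),$$
*and, uniformly over $b\in\Omega_w$,*
$$F_w(\hat b_w)-F_w(b)\ge c\|b-\hat b_w\|^2-o(1).\tag{3}$$
*In addition, the spectral initialization lies in $\Omega_0\cup(-\Omega_0)$ w.h.p.*

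### 3.3. Convergence and Optimality

**Theorem 2.** *Assume (2) and $\lambda>1$. For every $\eta>0$ there are parameters of Algorithm 1, depending only on $(\sigma,\kappa,\eta)$, such that for every $n$ its output satisfies $|\cos^2\theta-q_{\rm alg}|\le\eta$ w.h.p.*

The cost is one eigenvector computation and $O(LD)$ further operations. For $\lambda\le1$ we have $q_{\rm alg}=0$, which any output attains.

**Corollary 2.** *Assume (2), and understand optimality in the sense of Theorem 1, up to any fixed error $\eta>0$.*

(i) *If $\sigma\ge\sigma_c$, Algorithm 1 is optimal at every $\kappa$.*

(ii) *If $\sigma<\sigma_c$, the optimal angle jumps at $\kappa_s$. Algorithm 1 is optimal for $\kappa\notin[\kappa_s,\kappa_{\rm alg}]$. For $\kappa\in(\kappa_s,\kappa_{\rm alg}]$ we have $q_{\rm alg}<q_\star$.*

(iii) *Fix $\kappa>3\sqrt3/4$. For all small $\sigma$, Algorithm 1 is optimal, and the optimal limiting value of $\sin\theta$ is*
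$$\sqrt{1-q_\star}=\big(2^{3/4}+o(1)\big)\,\kappa^{-1/2}\sigma^{3/2}\qquad(\sigma\to0).$$

*Proof.* Parts (i) and (ii) combine Lemma 1 with Theorems 1 and 2.

As $\sigma\to0$ we have $q_-\to1/2$, $q_+\to1$ and $\kappa_{\rm alg}\to3\sqrt3/4$. So in (iii), $q=q_\star=q_{\rm alg}$ tends to $1$ and solves $1-q=(1-a^2q^2)^{3/2}/\lambda$. This gives $1-q=o(1-a^2q^2)$. Hence $1-a^2q^2\sim1-a^2\sim2\sigma^2$, and $1-q\sim(2\sigma^2)^{3/2}/\kappa$. ∎

## 4. Conclusion

In the random spherical model with quadratically many outliers, enough noise removes any advantage of unlimited computation for hyperplane learning. It suffices that the signal-to-noise ratio $1/\sigma$ be at most about $4.06$. At higher ratios an advantage can remain only for $\kappa\in[\kappa_s,\kappa_{\rm alg}]$.

By analogy with spiked tensor models, we expect the interior of this interval to be computationally hard, but we have not proved it. Our results are asymptotic, require $\sigma>0$, and do not cover higher codimension.

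## Appendix A. Preliminaries

The constants $C,c$ depend only on $\sigma$, $\kappa$ and, in Appendix C, on $\bar w$. All $o(1)$ terms are uniform in the unit vectors involved.

An inlier is a normalized Gaussian vector with covariance proportional to $I-a_Dnn^\top$, where $a_D=D/(D+\sigma^2(D-1))\to a$. Its density with respect to the uniform law is
$$1+Z_n(x)=(1-a_D)^{-1/2}\Big(1+\frac{a_D}{1-a_D}(x^\top n)^2\Big)^{-D/2}.$$
Thus $|Z_n|\le C$, $\mathbb E_0Z_n=0$, and $1+Z_n(x)-\ell_a(g^\top n)\to0$ uniformly.

For a standard Gaussian vector $G$ and unit vectors $b,b'$, a Gaussian integral gives
$$\mathbb E\,\ell_u(G^\top b)\,\ell_w(G^\top b')=\big(1-uw(b^\top b')^2\big)^{-1/2}.\tag{4}$$
The two-dimensional marginals of $g$ are uniformly sub-Gaussian and converge to those of $G$. Therefore
$$\mathbb E_0Z_bZ_{b'}=\xi(b^\top b')+o(1).\tag{5}$$

**Lemma 4.** *Uniformly in $n$, the law of the data is at total variation distance $o(1)$ from that of $L$ independent samples with density $1+\varepsilon Z_n$.*

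*Proof.* Let $P$ and $Q$ be the inlier and outlier laws, and put $\pi=\sqrt{1-a_D}$. Since $dP/dQ\le1/\pi$, we can write $Q=\pi P+(1-\pi)Q'$ for a probability measure $Q'$.

A dataset with $j$ inliers can be generated in two stages. First draw the count $j+\mathrm{Bin}(L-j,\pi)$. Then draw that many points from $P$ and the rest from $Q'$, in random order.

For $j\le L/2$, replacing $j$ by $j+1$ changes the law of the count by at most the largest atom of $\mathrm{Bin}(L-j-1,\pi)$. This is at most $C/\sqrt L$. In the independent model, $j\sim\mathrm{Bin}(L,\varepsilon)$ and $\mathbb E|j-N|\le\sqrt N$. So the distance is at most $C\sqrt{N/L}+o(1)$. ∎

From now on we work in the independent model. Note that $L\varepsilon^2/D\to\kappa$.

We use the following expansion twice. If $\langle\cdot\rangle$ is an average with respect to a probability measure, then
$$\Big|\log\langle e^X\rangle-\langle X\rangle-\tfrac12\big(\langle X^2\rangle-\langle X\rangle^2\big)\Big|\le C\,\langle|X|^3e^{|X|}\rangle\,\langle e^{|X|}\rangle.\tag{6}$$
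This is Taylor's formula for $u\mapsto\log\langle e^{uX}\rangle$, together with $1/\langle e^{uX}\rangle\le\langle e^{-uX}\rangle$.

## Appendix B. Proof of Theorem 1

For $\Omega\subset\mathbb S^{D-1}$ of positive uniform measure, let
$$\mathcal Z(\Omega)=\int_\Omega\prod_i\big(1+\varepsilon Z_b(\tilde x_i)\big)\,db.$$
The posterior probability of $\Omega$ is $\mathcal Z(\Omega)/\mathcal Z(\mathbb S^{D-1})$.

**Step 1: comparison with a linear channel.** Fix $m\in[0,1]$, and put
$$r=\kappa\xi'(m),\qquad\Delta(x)=\kappa\xi(x)-rx.$$
The function $\Delta$ is convex on $[-1,1]$ and has its minimum at $m$.

Let $t^2=rD/L$, which tends to zero. Consider observations $y_i=tn+z_i$, where the $z_i$ are independent standard Gaussian vectors. Their likelihood factors are $\exp(t\,y_i^\top b-t^2/2)$. Define $\mathcal Z^{\rm lin}(\Omega)$ with these factors in place of the original ones.

Replace the $\tilde x_i$ by the $y_i$ one at a time. At the $i$-th replacement, let $\langle\cdot\rangle_i$ denote the average over independent $b,b'$ drawn from the probability measure on $\Omega$ defined by the other $L-1$ factors. Condition on $n$ and on those factors.

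Since $Z$ is bounded, (5) shows that inserting the factor of $\tilde x_i$ increases the expected logarithm by
$$\mathbb E_0\big[(1+\varepsilon Z_n)\log(1+\varepsilon\langle Z_b\rangle_i)\big]=\varepsilon^2\big\langle\xi(b^\top n)-\tfrac12\xi(b^\top b')\big\rangle_i+o(\varepsilon^2).$$
Apply (6) with $X=t\,z_i^\top b+t^2(b^\top n-\frac12)$. It shows that inserting the factor of $y_i$ increases the expected logarithm by
$$t^2\big\langle b^\top n-\tfrac12b^\top b'\big\rangle_i+O(t^3).$$
Summing over $i$ gives
$$\frac{\mathbb E\log\mathcal Z(\Omega)-\mathbb E\log\mathcal Z^{\rm lin}(\Omega)}D=\frac1L\sum_i\mathbb E\big\langle\Delta(b^\top n)-\tfrac12\Delta(b^\top b')\big\rangle_i+o(1).\tag{7}$$
Here $\Omega$ may depend on $n$.

We have $\|t\sum_iy_i\|/D\to\sqrt{r+r^2}$ in $L^1$. Laplace's method then gives
$$\frac1D\mathbb E\log\mathcal Z^{\rm lin}(\mathbb S^{D-1})\to\max_{|x|<1}\Big\{x\sqrt{r+r^2}+\tfrac12\log(1-x^2)\Big\}-\frac r2=\frac{r-\log(1+r)}2.$$

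**Step 2: the posterior overlap.** Define the continuous function
$$\Psi(m)=r-\log(1+r)+\Delta(m)=\max_{u\in[0,1)}\big\{\kappa\xi(m)+\kappa\xi'(m)(u-m)+u+\log(1-u)\big\}.$$
Taking $u=m=q_\star$ gives $\Psi(q_\star)\ge\Phi(q_\star)$. By strict convexity of $\xi$, the expression in braces is at most $\Phi(u)$, with equality only when $u=m$. Hence $\Psi(m)<\Phi(q_\star)$ for $m\ne q_\star$.

First take $\Omega=\mathbb S^{D-1}$ and $m=q_\star$. Then $\langle\cdot\rangle_i$ is a posterior average, so $(b,n)$ and $(b,b')$ have the same law. Each summand in (7) is therefore at least $\Delta(m)/2$, and
$$\tfrac1D\,\mathbb E\log\mathcal Z(\mathbb S^{D-1})\ge\tfrac12\Phi(q_\star)-o(1).$$

Next take $\Omega=\{b:|b^\top n-m|\le\delta\}$, for any $m\in[0,1]$. Each summand in (7) is at most $\Delta(m)+C\delta^2-\Delta(m)/2$. Since $\mathcal Z^{\rm lin}(\Omega)\le\mathcal Z^{\rm lin}(\mathbb S^{D-1})$, we obtain
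$$\tfrac1D\,\mathbb E\log\mathcal Z(\Omega)\le\tfrac12\Psi(m)+C\delta^2+o(1).$$

By rotation invariance, these expectations are unchanged by conditioning on $n$. Changing one sample changes $\log\mathcal Z(\Omega)$ by $O(\varepsilon)$. So its variance given $n$ is $O(L\varepsilon^2)=O(D)$, by the Efron–Stein inequality.

Cover $\{m\in[0,1]:|m-q_\star|\ge\eta\}$ by finitely many short intervals, and use the symmetry $b\mapsto-b$ of the posterior. The estimates above show that a posterior sample satisfies $|b^\top n|\to q_\star$ in probability. Equivalently, two independent posterior samples satisfy
$$|b^\top b'|\to q_\star\quad\text{in probability}.\tag{8}$$

**Step 3: part (i).** Let $\hat b$ be any estimator, and put $\mathcal T=\mathbb E[n^{\otimes2p}\mid\text{data}]$ for an integer $p\ge1$. By Cauchy–Schwarz and (8),
$$\mathbb E(\hat b^\top n)^{2p}\le\big(\mathbb E\|\mathcal T\|^2\big)^{1/2}=\big(\mathbb E(b^\top b')^{2p}\big)^{1/2}\to q_\star^p.$$
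Hence $\limsup\mathbb P(\cos^2\theta>q_\star+\eta)\le\big(q_\star/(q_\star+\eta)\big)^p$. Let $p\to\infty$.

**Step 4: part (ii).** We may assume $q_\star>0$. Let $b^1,b^2,\dots$ be independent posterior samples, and put $R_{ij}=b^{i\top}b^j$. Take any subsequential limit in law of this array.

We use the Dovbysh–Sudakov theorem (see Panchenko, 2013). It states that the off-diagonal entries of an infinite, jointly exchangeable, positive semidefinite array are distributed as the inner products of i.i.d. samples from a random measure on a separable Hilbert space.

By (8) and continuity, any two points in the support of this measure, equal or not, have inner product $\pm q_\star$. Equality in Cauchy–Schwarz shows that the support lies in a set $\{v,-v\}$. Therefore $R_{12}R_{23}R_{31}\to q_\star^3$ in probability.

Let $W=\mathbb E[nn^\top\mid\text{data}]$. We have shown that $\operatorname{tr}W^2\to q_\star^2$ and $\operatorname{tr}W^3\to q_\star^3$. So
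$$\lambda_{\max}(W)\ge\operatorname{tr}W^3/\operatorname{tr}W^2=q_\star-o(1).$$
The top eigenvector of $W$ has $\mathbb E\cos^2\theta=\mathbb E\lambda_{\max}(W)\ge q_\star-o(1)$. Together with (i), this proves (ii). ∎

## Appendix C. Proofs for Section 3

### C.1. Proof of Lemma 2

Put $y=m^2$. The derivative of $\mathcal E_w$ with respect to $y$ is a smooth positive multiple of $\lambda-\Gamma_w(y)$, where
$$\Gamma_w(y)=\frac{(1-awy)^3}{(1-y)(1-w^2)^{3/2}}.$$
Differentiating gives
$$\partial_y\log\Gamma=\frac{1-3aw+2awy}{(1-awy)(1-y)},\qquad\partial_w\log\Gamma=\frac{3(w-ay)}{(1-awy)(1-w^2)}.\tag{9}$$
So $\{y\in[0,1):\Gamma_w(y)<\lambda\}$ is an interval. For $w<aq_{\rm alg}$ it contains $w/a$, because $\Gamma_w(w/a)=K(w/a)<\lambda$.

Its right endpoint $y_w\in(w/a,1)$ is the only root of $\Gamma_w=\lambda$ at which $\partial_y\Gamma>0$. It is continuous in $w$ by the implicit function theorem. Set $m_w=\sqrt{y_w}$. This gives the two derivative conditions and $m_0^2=1-1/\lambda$.

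The stability condition is equivalent to $y_w>y^\circ(w)$, where $y^\circ(w)=3w^2/(1+2w^2)$. Let $p(w)=1-3aw+2w^2$. At $y=y^\circ(w)$,
$$1-3aw+2awy=\frac{p(w)}{1+2w^2},\qquad w-ay=\frac{w\,p(w)}{1+2w^2}.\tag{10}$$
If $p(w)\ge0$, then $y^\circ(w)\le w/a<y_w$.

If $p(w)<0$, let $w_-<w$ be the smaller root of $p$. The function $y^\circ$ is increasing. So (9) and (10) show that $u\mapsto\Gamma_u(y^\circ(u))$ decreases on $[w_-,w]$. Since $y^\circ(w_-)=w_-/a$,
$$\Gamma_w(y^\circ(w))<K(w_-/a)<\lambda.$$
Again $y^\circ(w)<y_w$.

Finally, $K(q_{\rm alg})=\lambda$ and $K'(q_{\rm alg})\ge0$. By (9), $\Gamma_{aq_{\rm alg}}(y)>\lambda$ for every $y\in(q_{\rm alg},1)$. For each such $y$ the inequality persists at nearby $w$, so $\limsup y_w\le q_{\rm alg}$ as $w\uparrow aq_{\rm alg}$. The bound $y_w>w/a$ gives the limit. ∎

### C.2. Two Estimates for Empirical Processes

The samples $g_i$ have bounded density with respect to the uniform law, so they are uniformly sub-Gaussian. For $w,w'\in[0,\bar w]$, direct differentiation gives
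$$|k_w(0)|+|k_w''|+|k_w'''|\le C,\qquad|k_w'(t)|\le C|t|,\qquad|k_w(t)-k_{w'}(t)|\le C|w-w'|(1+t^4).\tag{11}$$
In particular, $k_w(g^\top b)$ and $k_w'(g^\top b)\,g^\top v$ are bounded and Lipschitz in $(b,v)$ on the unit ball, in the sub-exponential norm $\|\cdot\|_{\psi_1}$.

**Lemma 5.** *Fix $s\in(0,1]$. Let $f_\alpha(g)$ depend continuously on a parameter $\alpha$ ranging over a subset of a ball of radius $C_0$ in $\mathbb R^{3D}$. Suppose*
$$\|f_\alpha\|_{\psi_1}\le C_0,\qquad\|f_\alpha-f_{\alpha'}\|_{\psi_1}\le C_0\|\alpha-\alpha'\|,\qquad\|f_\alpha\|_{L^2}\le C_0s.$$
*Then, for a constant $C$ depending only on $C_0$, w.h.p.*
$$\sup_\alpha\Big|\sum_i\big(f_\alpha(g_i)-\mathbb Ef_\alpha\big)\Big|\le Cs\log(2/s)\sqrt{LD}.$$

*Proof.* Put $\Lambda=\log(2/s)$. For $j\ge0$, take nets of mesh $2^{-j}s$ and size at most $e^{CD(\Lambda+j)}$.

Let $t=s^{-1}\sqrt{D\Lambda/L}$, which tends to zero. For large $D$,
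$$\log\mathbb Ee^{\pm t(f_\alpha-\mathbb Ef_\alpha)}\le C(t^2s^2+t^3)\le2Ct^2s^2.$$
Chernoff's bound and a union bound control the sum by $Cs\sqrt{LD\Lambda}$ on the first net, w.h.p.

Bernstein's inequality bounds all increments between neighboring points of nets $j$ and $j+1$ by
$$C2^{-j}s\Big(\sqrt{LD(\Lambda+j)}+D(\Lambda+j)\Big),$$
except with probability $2e^{-D(\Lambda+j)}$. Sum over $j$ and use $D\le L$. ∎

Write $U_w=F_w-\mathbb EF_w$. Applying Lemma 5 to differences gives, for fixed $s$ and w.h.p.,
$$\sup_{\|b-b'\|\le s}|U_w(b)-U_w(b')|\le Cs\log(2/s).\tag{12}$$
By (4) and $\varepsilon\to0$,
$$\mathbb EF_w(b)=\varepsilon\sqrt{L/D}\;\mathbb E_0\big[Z_n\,k_w(g^\top b)\big]=S_w(b^\top n)+o(1),\tag{13}$$
$$\operatorname{Cov}\big(k_w(g_1^\top b),k_w(g_1^\top b')\big)=\xi_w(b^\top b')+o(1).\tag{14}$$
Here $\xi_w(x)=\big((1-w^2x^2)^{-1/2}-1\big)/w^2$ and $\xi_0(x)=x^2/2$. The function $\xi_w$ is even and has nonnegative Taylor coefficients. Also $\xi_w'(1)=A_w$ and $\xi_w''(1)=B_w$.

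Let $H_w$ be the centered Gaussian field on the sphere with covariance $\xi_w(b^\top b')/D$.

**Lemma 6.** *For fixed $w$ and any deterministic nonempty compact sets $\mathcal K\subset\mathbb S^{D-1}\times\mathbb S^{D-1}$,*
$$\max_{(b,b')\in\mathcal K}\big(U_w(b)+U_w(b')\big)=\mathbb E\max_{(b,b')\in\mathcal K}\big(H_w(b)+H_w(b')\big)+o(1).$$

*Proof.* Replace $\mathcal K$ by an $s$-net $\mathcal N$ of size at most $(C/s)^{2D}$. This changes each side by at most $Cs\log(2/s)$. On the left this follows from (12), and on the right from Dudley's inequality.

Let $V_i(b,b')$ be the centered version of $k_w(g_i^\top b)+k_w(g_i^\top b')$. Fix $\beta>0$, put $t=\beta\sqrt{D/L}$, and define
$$Y=\frac1{\beta D}\log\sum_{\mathcal N}\exp\Big(t\sum_iV_i\Big).$$
Then $Y$ is within $C\log(C/s)/\beta$ of the maximum over $\mathcal N$.

Replace the $V_i$, one at a time, by independent centered Gaussian vectors with the limiting covariance given by (14). Apply (6) with $X=tV_i$ and the Gibbs average defined by the other terms, which is independent of $V_i$. The first-order terms have mean zero. The second-order terms agree up to $o(t^2)$. The remainders have mean $O(t^3)$, because the variables are sub-exponential and $t\to0$. So the total change in $\mathbb EY$ is $L\cdot o(t^2)/(\beta D)=o(1)$.

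Deleting one $V_i$ changes $Y$ by $O(t/(\beta D))$ in $L^2$. The Efron–Stein inequality therefore gives $\operatorname{Var}Y=O(1/D)$. Let $D\to\infty$, then $\beta\to\infty$, then $s\to0$. ∎

### C.3. Proof of Lemma 3

We drop the subscript $w$ from $F,U,H,S,\mathcal E,A,B$.

**Step 1: an upper bound for pairs.** Consider all pairs of unit vectors with given values
$$b^\top n=m,\qquad b'^\top n=m',\qquad b^\top b'=R.$$
Put $\bar m=(m+m')/2$, $\delta=\|b-b'\|/2$ and $x'=(A-\xi_w'(R))/(2A)\in[0,1]$.

Let $z,z'$ be jointly Gaussian and centered, each with covariance $AI/D$, and with cross-covariance $\xi_w'(R)I/D$. Convexity gives $\xi_w(x_0)-\xi_w(x)\le\xi_w'(x_0)(x_0-x)$. Apply this at $x_0=1$ and at $x_0=R$. It shows that, on our set of pairs, the increments of $H(b)+H(b')$ have variance at most that of the increments of $z^\top b+z'^\top b'$.

Write
$$\frac{z^\top b+z'^\top b'}2=\Big(\frac{z+z'}2\Big)^{\!\top}\frac{b+b'}2+\Big(\frac{z-z'}2\Big)^{\!\top}\frac{b-b'}2.$$
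The contributions along $n$ are centered and do not vary over the set. The projections of $(b+b')/2$ and $(b-b')/2$ onto $n^\perp$ have norms $\sqrt{1-\bar m^2-\delta^2}$ and at most $\delta$, respectively. The Sudakov–Fernique inequality and Lemma 6 now give
$$\frac{U(b)+U(b')}2\le\sqrt{A(1-x')}\sqrt{1-\bar m^2-\delta^2}+\sqrt{Ax'}\,\delta+o(1).\tag{15}$$

This holds simultaneously for all pairs. To see this, take a finite net of the compact set of admissible triples $(m,m',R)$. By continuity of the matrix square root, every pair is close to a pair whose triple lies in the net. Now use (12) and the continuity of the right side of (15).

Taking $b=b'$ and using (13), we obtain
$$F(b)\le\mathcal E(b^\top n)+o(1)\qquad\text{for all }b\in\mathbb S^{D-1}.\tag{16}$$

**Step 2: a lower bound.** We use the following theorem (Belius et al., 2022, Theorem 1.1; see also Huang & Sellke, 2023, Section 2.2). Let $\zeta$ be a polynomial with nonnegative coefficients, with $\zeta(0)=0$ and $\zeta'(1)>\zeta''(1)$. Then the maximum of the centered Gaussian field on $\mathbb S^{D-1}$ with covariance $\zeta(u^\top u')/D$ converges in probability to $\sqrt{\zeta'(1)}$. By Gaussian concentration, so does its expectation.

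On the latitude $b^\top n=m_w$, the field $H$ is a centered random constant plus a field on $\mathbb S^{D-2}$ of this form, with the power series
$$\zeta(x)=\xi_w\big(m_w^2+(1-m_w^2)x\big)-\xi_w(m_w^2).$$
By Lemma 2,
$$\zeta'(1)=(1-m_w^2)A>(1-m_w^2)^2B=\zeta''(1).$$
Truncations of $\zeta$ at high degree satisfy the same inequality. Truncation can only lower the expected maximum, by Jensen's inequality. Letting the degree grow, and using Lemma 6 and (13), gives
$$\max_{b^\top n=m_w}F(b)\ge\mathcal E(m_w)-o(1).\tag{17}$$

**Step 3: quadratic growth.** By Lemma 2 and compactness, we can choose $h,c_1>0$, uniformly in $w\le\bar w$, such that $|m-m_w|\le h$ implies $m\in(0,1)$ and
$$\mathcal E(m)\le\mathcal E(m_w)-c_1(m-m_w)^2,\qquad\gamma(m):=(1-m^2)B/A\le1-c_1.$$
Then (16) and (17) give the first two claims of the lemma. They also give
$$F(\hat b_w)-F(b)\ge c_1(b^\top n-m_w)^2-o(1)\qquad(b\in\Omega_w).\tag{18}$$

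Now let $b,b'\in\Omega_w$, and put $x=\delta^2/(1-\bar m^2)\in[0,1]$. The inequality $1-R^j\le j(1-R)$, applied to each term of $\xi_w'$, gives
$$x'\le\frac{B(1-R)}{2A}=\gamma(\bar m)\,x\le(1-c_1)x.$$
We also have
$$\sqrt{(1-x)(1-x')}+\sqrt{xx'}\le1-\tfrac12\big(\sqrt x-\sqrt{x'}\big)^2.$$
So the right side of (15) is at most $\sqrt{A(1-\bar m^2)}-c_2\delta^2+o(1)$, for some $c_2>0$. Since $S''$ is bounded,
$$\frac{F(b)+F(b')}2\le\mathcal E(m_w)-c_2\delta^2+C(m-m')^2+o(1).$$
Taking $b'=\hat b_w$ yields
$$F(\hat b_w)-F(b)\ge\tfrac12c_2\|b-\hat b_w\|^2-2C(b^\top n-m_w)^2-o(1).$$
Adding $2C/c_1$ times (18) proves (3).

Finally, $\mathcal E_0$ is strictly concave in $m^2$, so its only maximizers on $[-1,1]$ are $\pm m_0$. By (16) and (17), every global maximizer of $F_0$ lies in $\Omega_0\cup(-\Omega_0)$ w.h.p. ∎

### C.4. Proof of Theorem 2

By Lemma 2, choose $\bar w\in(0,aq_{\rm alg})$ with $|m_{\bar w}^2-q_{\rm alg}|<\eta/2$. Let $h,c$ be as in Lemma 3. Write $\operatorname{grad}F_w(b)=(I-bb^\top)\nabla F_w(b)$, which is the direction used by Algorithm 1. The constants below are uniform in $w\le\bar w$, and each estimate holds w.h.p. for each fixed $w$.

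**Step 1: the gradient is bounded.** For orthonormal $b,v$, the function $k_w'(g^\top b)\,g^\top v$ has mean zero under $\mathbb E_0$. Its mean under the data law is therefore $O(\varepsilon)$. Lemma 5 with $s=1$, together with $L\varepsilon=O(\sqrt{LD})$, gives
$$\sup_{\|b\|=1}\|\operatorname{grad}F_w(b)\|\le C_1.$$

**Step 2: the gradient points toward $\hat b_w$.** Fix a small $\rho>0$. For orthonormal $b,v$ and $0\le\tau\le2\rho$, put
$$\phi(\tau)=F_w(b\cos\tau+v\sin\tau),\qquad\Theta=\phi(\tau)-\phi(0)-\tfrac\tau2\big(\phi'(0)+\phi'(\tau)\big).$$
Then $\Theta=(LD)^{-1/2}\sum_if_{b,v,\tau}(g_i)$, where $f_{b,v,\tau}$ is the same trapezoidal error for a single sample.

By (11), $f$ is bounded and Lipschitz in $(b,v,\tau)$ in the $\psi_1$ norm. The error formula for the trapezoidal rule gives
$$|f|\le C\rho^3\big(1+|g^\top b|+|g^\top v|\big)^3.$$
Rotation invariance gives $\mathbb E_0f=0$, so $|\mathbb Ef|\le C\varepsilon\rho^3$. Lemma 5 with $s=\rho^3$ therefore yields
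$$\sup_{b,v,\tau}|\Theta|\le C\rho^3\log(2/\rho).$$

Take $\rho<h/2$. Then w.h.p. all unit vectors within distance $\rho$ of $\hat b_w$ lie in $\Omega_w$. In particular, $\operatorname{grad}F_w(\hat b_w)=0$.

Suppose $\rho/4\le\|b-\hat b_w\|\le\rho$, and write $\hat b_w=b\cos\tau+v\sin\tau$. Then $\phi'(\tau)=0$, and (3) gives
$$\tau\phi'(0)=2\big(\phi(\tau)-\phi(0)\big)-2\Theta\ge\tfrac18c\rho^2-C\rho^3\log(2/\rho)-o(1).$$
Fix $\rho<\eta/4$ so small that the right side is at least $c\rho^2/10$ w.h.p. With $c_3=c/20$, we obtain
$$\operatorname{grad}F_w(b)^\top(\hat b_w-b)=\phi'(0)\sin\tau\ge c_3\rho^2.\tag{19}$$

**Step 3: one stage of the algorithm.** Choose $\mu>0$ with $\mu C_1\le\rho/4$ and $\mu C_1^2\le c_3\rho^2$. The vector $b+\mu\operatorname{grad}F_w(b)$ has norm at least one. Normalizing it is therefore a projection onto the unit ball, and does not increase its distance to $\hat b_w$.

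Let $d$ and $d_+$ be the distances to $\hat b_w$ before and after a step. If $\rho/4\le d\le\rho$, then (19) gives
$$d_+^2\le d^2-2\mu c_3\rho^2+\mu^2C_1^2\le d^2-\mu c_3\rho^2.$$
If $d<\rho/4$, then $d_+\le\rho/2$. Hence $T=\lceil1/(\mu c_3)\rceil$ steps take any point within $\rho$ of $\hat b_w$ to a point within $\rho/2$.

**Step 4: passing to the next stage.** By (11), (13) and Lemma 5, for fixed $w\ne w'$ we have w.h.p.
$$\sup_b|F_w(b)-F_{w'}(b)|\le C|w-w'|\log\frac2{|w-w'|}.$$
The functions $m_w$ and $\mathcal E_w(m_w)$ are uniformly continuous on $[0,\bar w]$. So we can choose a finite grid $0=w_0<\dots<w_J=\bar w$, independent of $D$, such that w.h.p. $\hat b_{w_{j-1}}\in\Omega_{w_j}$ and
$$F_{w_j}(\hat b_{w_j})-F_{w_j}(\hat b_{w_{j-1}})\le c\rho^2/8\qquad(1\le j\le J).$$
By (3), $\|\hat b_{w_j}-\hat b_{w_{j-1}}\|\le\rho/2$ w.h.p.

Changing the sign of the initial vector changes the sign of every iterate. By the last claim of Lemma 3, we may therefore take the initial vector to be $\hat b_0$. Only finitely many high-probability events have been used, so they hold together w.h.p.

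By induction, stage $j$ starts within $\rho$ of $\hat b_{w_j}$ and ends within $\rho/2$ of it. The output therefore satisfies
$$|\cos^2\theta-m_{\bar w}^2|\le\rho+o(1),$$
which proves the theorem. ∎
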